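# The Least Eigenvalue of the Bias-Generalized NTK: A Dimension-Free Law for Every Dataset

Claude

*Autonomous unpublished manuscript*

## Abstract

Initializing the trainable biases of a one-hidden-layer ReLU network at a constant $B$ makes its activation sparse. The guarantees of Yang, Jiang, Zhang, Liang and Wang for such networks assume that the least eigenvalue of the limiting kernel has the form $\lambda(B)=\lambda_0e^{-B^2/2}$. We ask how $\lambda(B)$ actually depends on $B$ for a given dataset. For every set of distinct unit vectors, we prove

$$\lambda(B)\asymp e^{-B^2/2}\min\Big\{\gamma,\frac1{1+B}\Big\},$$

where $\gamma$ is the least eigenvalue of the negated distance matrix on zero-sum vectors. When $(1+B)\gamma$ is small, we also find the leading constant: $\lambda(B)\sim\gamma e^{-B^2/2}/\pi$. Both statements are uniform in the sample size, the dimension and the data. As a consequence, on every dataset the bias divides the condition number by a factor of order at least $1+B$, until the condition number is bounded. We also extend the first law to the lower spectrum and to each diagonal entry of the inverse kernel.

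## 1 Introduction

A ReLU neuron with Gaussian weights and a large threshold $B$ rarely fires. Song, Yang and Zhang [SYZ21] used this to reduce the cost of a gradient step. Yang et al. [YJZ+23] allowed the thresholds to be trained and called the limiting kernel the *bias-generalized NTK*. They showed that the sparse network can match the convergence rate of the dense one, and gave a sparsity-dependent generalization bound.

Their width, learning rate and worst-case generalization bound all depend on the least eigenvalue $\lambda(B)$. Two points remain unresolved. **First, the relation $\lambda(B)=\lambda_0e^{-B^2/2}$ is assumed.** Its support is a worst-case lower bound from [SYZ21], which loses a factor polynomial in the sample size $n$. **Second, lower bounds cannot compare two kernels on the same data.** They do not tell us whether sparsity improves or harms the conditioning of a given problem.

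We resolve both points for inputs on the sphere.

1. **Least eigenvalue.** Theorem 3.1 determines $\lambda(B)$ up to absolute constants. The assumed relation is asymptotically exact when $1+B\ll1/\gamma$, with $\lambda_0=\gamma/\pi$, and fails when $B\gg1/\gamma$. Theorem 3.3 treats the rest of the lower spectrum.
2. **Convergence.** Theorem 3.5 shows that the condition number satisfies $\kappa(B)\lesssim1+\kappa(0)/(1+B)$ on every dataset, and that this is sharp. Theorem 3.6 transfers the gain to finite networks.
3. **Generalization.** Theorem 3.7 determines, example by example, how the bias changes the contribution of label noise to the bound of [YJZ+23].

| | Estimate of the least eigenvalue | Large bias? | Tight on every dataset? |
|---|---|---|---|
| [OS20] | $\Omega(\delta/n^2)$ | No | No |
| [KMM24] | bounds in terms of $\delta$ and $d$ | No | No |
| [SYZ21] | $\Omega(e^{-B^2/2}\delta/n^2)$ | Frozen | No |
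| [YJZ+23] | independent of $n$, restricted to a cone | Trained | No |
| This work | $\Theta(e^{-B^2/2}\min\{\gamma,1/(1+B)\})$ | Trained | Yes |

*Table 1: Comparison with earlier estimates. In the first four rows, $\delta$ is the separation of the inputs up to sign.*

### 1.1 Related Works

**Least eigenvalue of the NTK.** The standard method expands the kernel in Hadamard powers of the Gram matrix and uses the diagonal dominance of high powers [OS20, PSG20, NMM21]. Karhadkar, Murray and Montúfar [KMM24] use the hemisphere transform. These methods give bounds under separation or distributional assumptions, but do not determine the eigenvalue of an arbitrary dataset. Agarwal, Awasthi and Kale [AAK21] show that depth improves conditioning. The amplification of least eigenvalues by Hadamard products, which we also use, appears in their work.

**Laplace kernels and distance matrices.** The usual ReLU NTK and the Laplace kernel have the same RKHS on the sphere [GYK+20, CX21]. At $B=0$, the order of magnitude in Theorem 3.1 follows from a coefficient comparison of this kind. For large $B$, a direct comparison with the $B=0$ kernel loses a factor exponential in $B^2$.

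Distance matrices were studied by Schoenberg [Sch38] and Ball [Bal92]. They govern the *flat limit* of kernels with a cusp [BU21], in which a fixed configuration shrinks to a point. Our asymptotic formula allows arbitrarily many points spread over a sphere of any dimension.

## 2 Preliminaries

**Notations.** All constants in $O(\cdot)$, $\lesssim$ and $\asymp$ are absolute. They do not depend on $n$, $d$, $B$ or the data. We write $\circ$ for the Hadamard product, with $G^{\circ0}=\mathbf 1\mathbf 1^\top$. Eigenvalues are ordered as $\lambda_1\le\dots\le\lambda_n$. Let $\phi$ be the standard Gaussian density, $p=\int_B^\infty\phi$, and $\beta=1+B$. The standard Mills ratio bounds give

$$\phi(B)/\beta\le p\le2\phi(B)/\beta.\tag{1}$$

### 2.1 Problem Formulation

Throughout, $B\ge0$, $n\ge2$, and $x_1,\dots,x_n\in\mathbb R^d$ are distinct unit vectors with Gram matrix $G$. The network and loss are

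$$f(x)=\frac1{\sqrt m}\sum_{r=1}^ma_r\max\{0,w_r^\top x-b_r\},\qquad L=\frac12\sum_{i=1}^n(f(x_i)-y_i)^2.$$

The weights $w_r\sim\mathcal N(0,I)$ and uniform signs $a_r$ are drawn independently, and $b_r=B$ initially. Gradient descent with learning rate $\eta$ updates $w_r$ and $b_r$. The bias-generalized NTK is

$$H_{ij}(B)=(1+G_{ij})\,p_{ij},\qquad p_{ij}=\Pr_{w\sim\mathcal N(0,I)}[w^\top x_i\ge B,\ w^\top x_j\ge B].$$

Set $\lambda(B)=\lambda_1(H(B))$ and $\kappa(B)=\lambda_n(H(B))/\lambda(B)$.

**Definition 2.1 (Distance gap).** Let $D_{ij}=\|x_i-x_j\|$. The distance gap of the data is

$$\gamma=\min\{-v^\top Dv:\ v\perp\mathbf 1,\ \|v\|=1\}.$$

**Fact 2.2.** If $\delta=\min_{i\ne j}D_{ij}$, then $\delta/(2\sqrt{\pi\log 2n})\le\gamma\le\delta\le2$.

*Proof.* This is the standard diagonal dominance argument. For $v\perp\mathbf 1$,

$$-v^\top Dv=\frac1{2\sqrt\pi}\int_0^\infty\sum_{i,j}v_iv_je^{-uD_{ij}^2}\,u^{-3/2}\,du.\tag{2}$$

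The Gaussian matrix in the integrand is positive semidefinite, and is at least $I/2$ for $u\ge\delta^{-2}\log2n$. This gives the lower bound. For the upper bound, test $(e_i-e_j)/\sqrt2$ on a closest pair. ∎

## 3 Main Theory

### 3.1 Least Eigenvalue of the Bias-Generalized NTK

#### 3.1.1 Results

**Theorem 3.1 (Least eigenvalue).** For every dataset and every $B\ge0$,

$$\lambda(B)\asymp e^{-B^2/2}\min\{\gamma,1/\beta\}.\tag{3}$$

Moreover, if $\varepsilon:=\beta\gamma\le1$, then

$$\lambda(B)=\frac{\gamma}{\pi}\,e^{-B^2/2}\Big(1+O\big(\varepsilon\log(2/\varepsilon)\big)\Big).\tag{4}$$

Since $\gamma\le\delta$, one close pair of inputs suffices for (4), whatever the other inputs are. The error term is optimal up to the logarithm. Indeed, for two points at angle $\theta$,

$$\lambda(0)=1-\frac{(1+\cos\theta)(\pi-\theta)}{2\pi}=\frac\gamma\pi+\frac{\gamma^2}4+O(\gamma^3).$$

Combining (3) with Fact 2.2 gives

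$$\lambda(B)\gtrsim e^{-B^2/2}\min\{\delta/\sqrt{\log2n},\ 1/\beta\},\tag{5}$$

without the restriction to a cone in [YJZ+23].

The theorem also resolves cases that separation cannot. On the cube $\{\pm1\}^d/\sqrt d$, parity is the bottom eigenvector of every Gaussian matrix in (2), with eigenvalue $(1-e^{-4u/d})^d$. Hence $\gamma\sim2/\sqrt{\pi d\log d}$, and neither bound in Fact 2.2 has the right order.

**Remark 3.2.** Both unit norms and trainable biases matter. An input of norm $r<1$ gives a diagonal entry at most $2e^{-B^2/(2r^2)}$, which rules out (3). With frozen biases, the kernel $[G_{ij}p_{ij}]$ of [SYZ21] is singular on a regular hexagon at $B=0$. It does satisfy (5) when also $\|x_i+x_j\|\ge\delta$ (Appendix A.7). We do not know whether it satisfies (3) for $B\ge1$.

For the next result, let $\gamma_1\le\dots\le\gamma_{n-1}$ be the eigenvalues of the quadratic form $-D$ on $\mathbf 1^\perp$, and put $\gamma_n=\infty$.

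**Theorem 3.3 (Lower spectrum).** For every $1\le j\le n$,

$$\sum_{i\le j}\min\{e^{B^2/2}\lambda_i(H(B)),\,1/\beta\}\asymp\sum_{i\le j}\min\{\gamma_i,\,1/\beta\}.$$

The partial sums are needed, as the termwise statement is false (Appendix A.6).

#### 3.1.2 Key Ideas in the Proof of Theorem 3.1

Write

$$A=\frac{\sqrt2}{\pi}e^{-B^2/2},\qquad \Delta=D/\sqrt2,\qquad g=\gamma/\sqrt2,\qquad T_\tau=[e^{-\tau\Delta_{ij}}].$$

The main term of (4) is then $Ag$.

Expand $H(B)$ in Hadamard powers of $G$. Because the bias is trained, each coefficient contains the squares of two consecutive Hermite polynomials, and their oscillations cancel. Well above degree $\beta^2$, the coefficients are close to those of $-A\Delta$.

The lower coefficients behave differently. Their contribution can have full rank and large norm, so we cannot treat it as a perturbation. Instead, we take a Hadamard product with a correlation matrix $N$, which moves this contribution to high degrees.

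**Lemma 3.4 (Sandwich).** There is an integer $K\asymp\beta^2$ with the following property. For $l\ge0$, let $K_l=4^lK$, $\tau_l=\sqrt{12K_l}$ and $\omega_l=3\cdot4^{-l-1}$. Define

$$N=\sum_{l\ge0}\omega_l\,G^{\circ K_l}\circ T_{\tau_l},\qquad\bar\tau=\sum_{l\ge0}\omega_l\tau_l=\tfrac32\tau_0.$$

Then there is a matrix $M$ with constant diagonal $\alpha\in[A/\beta,5A/\beta]$ such that

$$(A/\bar\tau)\,N\preceq H(B)\preceq M,\tag{6}$$

$$v^\top(M\circ N)v\le(\alpha\bar\tau+A)(-v^\top\Delta v)\quad\text{for all }v\perp\mathbf 1.\tag{7}$$

Schoenberg's theorem gives $N\succeq\mu I$, with $\mu$ close to $\bar\tau g$ when $\varepsilon$ is small. The lower bound then follows from (6).

For the upper bound, multiplying $M$ by $N$ raises its least eigenvalue by at least about $\alpha\mu$. To first order, this gain equals the extra term $\alpha\bar\tau g$ in (7). The two cancel and leave $Ag$. Appendix A gives the full proof.

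### 3.2 Convergence

**Theorem 3.5 (Conditioning).** For every dataset, $\kappa(0)\asymp n/\gamma$ and

$$\kappa(B)\lesssim1+\frac{\kappa(0)}{1+B}.$$

If the data have diameter at most $1/\beta$, then $\kappa(B)\asymp\kappa(0)/\beta$. For every dataset, we also have $\kappa(B')\lesssim\kappa(B)$ whenever $B'\ge B$.

The linearized residual evolves by $I-\eta H(B)$. At the best constant learning rate, its worst-case contraction factor is $(\kappa-1)/(\kappa+1)$. Thus Theorem 3.5 compares the actual worst-case rates of the sparse and dense linearized models.

**Theorem 3.6 (Convergence).** Let $|y_i|\le1$, $\zeta\in(0,1)$ and $\lambda_*=\min\{\gamma,1/\beta\}$. Suppose that $\eta=1/\lambda_n(H(B))$ and $m\ge C\zeta^{-2}n^4\lambda_*^{-4}e^{B^2}$, for a sufficiently large absolute constant $C$. With probability at least $1-\zeta$,

$$L(t)\le\Big(1-\frac1{2\kappa(B)}\Big)^{2t}L(0)\quad\text{for all }t\ge0.$$

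The resulting number of iterations per halving of this bound is $O(1+n/(\beta\gamma))$. Theorem 3.1 of [YJZ+23], with $\lambda_0\asymp\lambda_*$, gives $O(n^2/\lambda_*^2)$. For fixed $\zeta$, the two width requirements agree up to logarithms. Removing the square follows the known argument for larger learning rates [WDW19]. The factor $1/\beta$ comes from Theorem 3.1 above.

### 3.3 Generalization Bound

The leading term of the generalization bound in [YJZ+23] is $\sqrt{32\,\Gamma_B(y)}$, where

$$\Gamma_B(y)=e^{-B^2/2}\,y^\top H(B)^{-1}y/n.$$

**Theorem 3.7 (Inverse kernel).** For every dataset and every $i$,

$$e^{-B^2/2}\,(H(B)^{-1})_{ii}\asymp(H(0)^{-1})_{ii}+B.$$

Consequently, let $y=\bar y+\xi$, where $\bar y$ is fixed and the $\xi_i$ are independent and centered with finite variances. Then

$$\mathbb E\,\Gamma_B(y)-\Gamma_B(\bar y)\asymp\mathbb E\,\Gamma_0(y)-\Gamma_0(\bar y)+\frac Bn\,\mathbb E\|\xi\|^2.$$

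So the exponential factors cancel in the noise term. By (3), they also cancel in the maximum of $\Gamma_B$ over $\|y\|^2\le n$, as [YJZ+23] anticipated.

They need not cancel for a fixed signal. For orthonormal inputs,

$$\Gamma_B(\mathbf 1)=\frac{e^{-B^2/2}}{2p+(n-1)p^2},\qquad\lim_{n\to\infty}\frac{\Gamma_B(\mathbf 1)}{\Gamma_0(\mathbf 1)}=\frac{e^{-B^2/2}}{4p^2}\asymp\beta^2e^{B^2/2}.$$

In particular, no inequality $H(B)\succeq ce^{-B^2/2}H(0)/\mathrm{poly}(\beta)$ holds for all datasets.

## Appendix A. Least Eigenvalue

We abbreviate $H=H(B)$ and $\lambda=\lambda(B)$. By (1), $H_{ii}=2p\le4A/\beta$.

### A.1 Matrix facts

Schur's theorem says that Hadamard products of positive semidefinite matrices are positive semidefinite. Hence a coefficientwise inequality between absolutely summable power series gives a semidefinite inequality when both are applied entrywise to $G$.

Schoenberg's theorem says that if $E$ is symmetric and $v^\top Ev\ge0$ for all $v\perp\mathbf 1$, then $[e^{E_{ij}}]\succeq0$. Taking $E=-\tau(\Delta+gI)$ gives

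$$T_\tau\succeq(1-e^{-\tau g})I.\tag{8}$$

Let $\Sigma_j$ denote the sum of the $j$ smallest eigenvalues.

**Lemma A.1 (cf. [BS85]).** If $R,Q\succeq0$ and all $R_{ii}\ge r>0$, then $\Sigma_j(R\circ Q)\ge r\,\Sigma_j(Q)$.

*Proof.* First suppose that $R$ has unit diagonal. Let $\Pi$ project onto the bottom $j$ eigenvectors of $R\circ Q$. Then $0\preceq\Pi\circ R\preceq I$ and $\operatorname{tr}(\Pi\circ R)=j$. Ky Fan's principle gives

$$\Sigma_j(R\circ Q)=\operatorname{tr}((\Pi\circ R)Q)\ge\Sigma_j(Q).$$

In general, write $R=SR'S$, where $R'$ has unit diagonal and $S\succeq\sqrt rI$ is diagonal. Congruence by $S$ multiplies each eigenvalue of $R'\circ Q$ by at least $r$. ∎

### A.2 Coefficients of the NTK

Write $1-\sqrt{1-\rho}=\sum_{k\ge1}s_k\rho^k$. Then

$$s_k=\frac{\Gamma(k-\frac12)}{2\sqrt\pi\,k!}=\frac{1+O(1/k)}{2\sqrt\pi\,k^{3/2}},\qquad\tfrac14k^{-3/2}\le s_k\le k^{-3/2}.$$

Since $\Delta_{ij}=\sqrt{1-G_{ij}}$,

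$$-v^\top\Delta v=\sum_{k\ge1}s_k\,v^\top G^{\circ k}v\qquad(v\perp\mathbf 1).\tag{9}$$

Let $h_k$ be the Hermite polynomials orthonormal for $\phi$. For $k\ge1$, we have $\int_B^\infty h_k\phi=\phi(B)h_{k-1}(B)/\sqrt k$. Mehler's formula gives $p_{ij}=\sum_kc_kG_{ij}^k$, where $c_0=p^2$ and $c_k=\phi(B)^2h_{k-1}(B)^2/k$. With $c_{-1}=0$, it follows that

$$H=\sum_{k\ge0}q_kG^{\circ k},\qquad q_k=c_k+c_{k-1},\qquad\sum_kq_k=2p.$$

**Lemma A.2.** There is an absolute constant $C_0\ge1$ such that, for all $k\ge2\beta^2$,

$$\Big|\frac{q_k}{As_k}-1\Big|\le\frac{C_0\beta}{\sqrt k}.$$

*Proof.* Put $j=k-1\ge\beta^2$, $u(x)=h_j(x)e^{-x^2/4}$ and $v(x)=h_{j-1}(x)e^{-x^2/4}$. The Hermite recurrences give

$$u'=\sqrt j\,v-xu/2,\qquad v'=xv/2-\sqrt j\,u.$$

Let $E=u^2+v^2$ and $F=E-xuv/\sqrt j$. Differentiating gives $F'=-uv/\sqrt j$. On $[0,B]$,

$$|F-E|\le\frac{B}{2\sqrt j}E\le\frac E2,\qquad|F'|\le\frac E{2\sqrt j}\le\frac F{\sqrt j}.$$

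Gronwall's inequality yields $E(B)=E(0)(1+O(B/\sqrt j))$. With $i=\lfloor j/2\rfloor$,

$$E(0)=\binom{2i}i4^{-i}=\sqrt{\frac2{\pi j}}\,\big(1+O(1/j)\big).$$

Substituting these estimates into

$$q_k=\frac{e^{-B^2/2}}{2\pi}\Big(\frac{u(B)^2}k+\frac{v(B)^2}{k-1}\Big)$$

proves the claim. ∎

### A.3 Coefficients of the Laplace kernel

For $\tau>0$, write $e^{-\tau\sqrt{1-\rho}}=\sum_{k\ge0}\ell_k(\tau)\rho^k$. Thus $T_\tau=\sum_k\ell_k(\tau)G^{\circ k}$.

**Lemma A.3.** The $\ell_k(\tau)$ are nonnegative and sum to one. Moreover:

(a) $\ell_k(\tau)\ge\tau s_k(1-\tau^2/k)$ for $k\ge2$.

(b) If $0\le j\le\tau^2/6$ is an integer, then $\ell_{k-j}(\tau)\le\tau s_k$ for all $k\ge\max\{j,1\}$.

*Proof.* Expand the subordination formula

$$e^{-\tau\sqrt{1-\rho}}=\frac\tau{2\sqrt\pi}\int_0^\infty u^{-3/2}e^{-\tau^2/(4u)}e^{-u(1-\rho)}\,du$$

in powers of $\rho$. This proves nonnegativity, and $\rho=1$ gives the sum. It also gives

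$$\ell_k(\tau)=\tau s_k\,\mathbb E\,e^{-\tau^2/(4U_k)}\qquad(k\ge1),$$

where $U_k\sim\mathrm{Gamma}(k-\frac12,1)$. Part (a) follows from $\mathbb E[1/U_k]=1/(k-\frac32)\le4/k$.

For (b), first let $i=k-j\ge1$. Take $V\sim\mathrm{Gamma}(\frac32,1)$ independent of $U_i$. The ratio $s_{i+j}/s_i$ is the $j$-th moment of the $\mathrm{Beta}(i-\frac12,\frac32)$ variable $U_i/(U_i+V)$. Using Jensen's inequality in $V$,

$$\frac{s_{i+j}}{s_i}=\mathbb E(1+V/U_i)^{-j}\ge\mathbb Ee^{-jV/U_i}\ge\mathbb Ee^{-3j/(2U_i)}\ge\mathbb Ee^{-\tau^2/(4U_i)}=\frac{\ell_i(\tau)}{\tau s_i}.$$

If $i=0$, then $j\ge1$ and $\tau s_j\ge6^{3/2}/(4\tau^2)\ge e^{-\tau}=\ell_0(\tau)$. ∎

### A.4 Proof of Lemma 3.4

For now, let $K\ge4C_0^2\beta^2$ be any integer. For $k\ge K$, define $l_*$ by $K_{l_*}\le k<K_{l_*+1}$. Only the terms of $N$ with $l\le l_*$ contribute to degree $k$, and

$$\sum_{l\le l_*}\omega_l\tau_l=\bar\tau(1-2^{-l_*-1}).\tag{10}$$

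**Lower bound in (6).** The series defining $N$ has no terms below degree $K$. By Lemma A.3(b) and (10), its coefficient of degree $k\ge K$ is at most $\bar\tau(1-2^{-l_*-1})s_k$. Lemma A.2 gives $q_k\ge A(1-2^{-l_*-1})s_k$. Hence $H\succeq(A/\bar\tau)N$.

**Construction of $M$.** Put $u_j=\max\{0,\,q_j-A\ell_j(\beta)/\beta\}$ and

$$M=\sum_{j\ge0}u_jG^{\circ j}+\frac A\beta T_\beta.$$

Then $M\succeq H$, and its diagonal is $\alpha=\sum_ju_j+A/\beta\in[A/\beta,5A/\beta]$. Lemmas A.2 and A.3(a) give

$$u_j\le As_j\Big(\frac{C_0\beta}{\sqrt j}+\frac{\beta^2}j\Big)\lesssim\frac{A\beta}{j^2}\qquad(j\ge2\beta^2).\tag{11}$$

**One scale.** The series for $M\circ G^{\circ K_l}\circ T_{\tau_l}$ has no terms below degree $K_l$. Its coefficient of degree $k\ge K_l$ is

$$\frac A\beta\,\ell_{k-K_l}(\beta+\tau_l)+\sum_{j=0}^{k-K_l}u_j\,\ell_{k-K_l-j}(\tau_l).\tag{12}$$

By Lemma A.3(b), the first term is at most $(A/\beta)(\beta+\tau_l)s_k$. We split the sum into three ranges.

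- If $j\le K_l$, the total shift is at most $2K_l=\tau_l^2/6$. The term is therefore at most $u_j\tau_ls_k$.
- If $K_l<j\le k/2$, the term is at most $u_j\tau_ls_{k-j}$. Since $s_i/s_{i+1}=1+3/(2i-1)$, we have $s_{k-j}=s_k(1+O(j/k))$. By (11), the total excess over $\sum u_j\tau_ls_k$ in this range is
$$O\big(A\beta\,\tau_ls_k\log(k/K_l)/k\big)=O(A\beta/k^2),$$
where we used $\tau_l\log(k/K_l)\le\sqrt{12k}$.
- If $j>\max\{K_l,k/2\}$, then $u_j\lesssim A\beta/k^2$. Since $\sum_i\ell_i(\tau_l)=1$, these terms total $O(A\beta/k^2)$.

Thus (12) is at most $(\alpha\tau_l+A)s_k+C_1A\beta/k^2$. The constant $C_1$ is absolute, and in particular independent of $K$ and $l$.

**Summing the scales.** By (10), the coefficient of degree $k\ge K$ in $M\circ N$ is at most

$$(\alpha\bar\tau+A)s_k-\alpha\bar\tau2^{-l_*-1}s_k+C_1A\beta/k^2.$$

We have $\alpha\ge A/\beta$, $\bar\tau\ge5\sqrt K$, $2^{-l_*}\ge\sqrt{K/k}$ and $s_k\ge k^{-3/2}/4$. So the subtracted term is at least $AK/(2\beta k^2)$.

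Choose $K=\lceil\max\{4C_0^2,2C_1\}\beta^2\rceil$. Every coefficient of degree $k\geq1$ is then at most $(\alpha\bar\tau+A)s_k$, and the constant coefficient is zero. Now (9) gives (7). ∎

### A.5 Proof of Theorem 3.1

The matrix $N$ has unit diagonal. By (8) and Schur's theorem,

$$N\succeq\mu I,\qquad\mu:=\sum_l\omega_l(1-e^{-\tau_lg}).$$

So (6) gives

$$\lambda\ge A\mu/\bar\tau.\tag{13}$$

Keeping only $l=0$ yields $\lambda\gtrsim A\min\{g,1/\beta\}$.

Conversely, $\lambda\le H_{11}\le4A/\beta$. Also, $M\succeq\lambda I$ implies $M\circ N\succeq\lambda I$. Applying (7) to a minimizer in Definition 2.1 gives $\lambda\le(\alpha\bar\tau+A)g\lesssim Ag$. This proves (3).

For (4), Schur's theorem gives

$$0\preceq(M-\lambda I)\circ(N-\mu I)=M\circ N-(\lambda+\alpha\mu-\lambda\mu)I.$$

Testing on the same vector and using (7), we get

$$\lambda\le Ag+\alpha(\bar\tau g-\mu)+\lambda\mu.\tag{14}$$

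Put $z=\tau_0g\asymp\varepsilon$. Since $0\le x-1+e^{-x}\le\min\{x,x^2\}$ for $x\ge0$,

$$0\le\bar\tau g-\mu\le\sum_{l\ge0}\min\{2^{-l}z,z^2\}\lesssim\bar\tau g\,\varepsilon\log(2/\varepsilon).$$

Insert this into (13) and (14). Since $\alpha\bar\tau\lesssim A$ and $\lambda\mu\lesssim Ag\,\varepsilon$, we obtain $\lambda=Ag\,(1+O(\varepsilon\log(2/\varepsilon)))$. Finally, $Ag=\gamma e^{-B^2/2}/\pi$. ∎

### A.6 Proof of Theorem 3.3

We record two consequences of Lemma 3.4. First, since $H\circ N\preceq M\circ N$,

$$v^\top(H\circ N)v\lesssim A\,(-v^\top\Delta v)\qquad(v\perp\mathbf 1).\tag{15}$$

Second, suppose that $0\preceq Q\preceq I/\tau_0$ and $v^\top Qv\le-v^\top\Delta v$ on $\mathbf 1^\perp$. By Schoenberg's theorem, $R=[e^{-\tau_0(\Delta_{ij}+Q_{ij})}]$ is positive semidefinite. Its diagonal entries are at least $1/e$, and

$$T_{\tau_0}=R\circ[e^{\tau_0Q_{ij}}]\succeq\tau_0\,R\circ Q.$$

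The term $l=0$ in (6) therefore gives

$$H\succeq\frac A2\,(G^{\circ K}\circ R)\circ Q.\tag{16}$$

Now let $Q$ have eigenvalue $1/\tau_0$ on $\mathbf 1$, and eigenvalue $\min\{\gamma_i/\sqrt2,1/\tau_0\}$ on the eigenvector belonging to $\gamma_i$, for $i<n$. Apply Lemma A.1 to (16) and to $H\circ N$, and apply the Courant–Fischer theorem to (15). For every $l\le n$, this gives

$$A\sum_{i\le l}\min\{\gamma_i,1/\beta\}\lesssim\Sigma_l(H)\le\Sigma_l(H\circ N)\lesssim A\sum_{i\le l}\gamma_i.$$

The theorem follows because any nondecreasing sequence $(z_i)$ satisfies

$$\sum_{i\le j}\min\{z_i,1/\beta\}=\min_{0\le l\le j}\Big(\sum_{i\le l}z_i+\frac{j-l}\beta\Big).\qquad∎$$

**The termwise statement fails.** Take the $2j$ points $\pm j^{-1/2}e_0+\sqrt{1-1/j}\,e_i$, for $1\le i\le j$. The vectors that are antisymmetric in each pair form a $j$-dimensional invariant subspace of both $H$ and $D$.

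As $j\to\infty$, the largest eigenvalue on this subspace tends to $2q_1$ for $H$ and to $\sqrt2$ for $-D$. On symmetric zero-sum vectors, the eigenvalue of $-D$ tends to $2\sqrt2$. Hence $\gamma_j\to\sqrt2$, whereas

$$\limsup_{j\to\infty}e^{B^2/2}\lambda_j(H)\le2e^{B^2/2}\big(p^2+\phi(B)^2\big)\lesssim e^{-B^2/2}.$$

### A.7 Frozen biases

The frozen kernel is $\sum_{k\ge1}c_{k-1}G^{\circ k}$. Suppose $\|x_i\pm x_j\|\ge\delta$ for all $i\ne j$, so that $|G_{ij}|\le1-\delta^2/2$. Let $k_0=\max\{K,\lceil2\delta^{-2}\log2n\rceil\}$. Then $G^{\circ k}\succeq I/2$ for $k\ge k_0$. By Lemma A.2, the least eigenvalue is at least

$$\frac12\sum_{k\ge k_0}c_{k-1}\ge\frac14\sum_{k\ge k_0}q_k\gtrsim\frac A{\sqrt{k_0}}.$$

This is the bound in (5).

## Appendix B. Convergence

### B.1 Proof of Theorem 3.5

We have $H(0)\succeq\mathbf 1\mathbf 1^\top/4$ and $\operatorname{tr}H(0)=n$. Together with (3) and $\gamma\le2$, this gives $\kappa(0)\asymp n/\gamma$.

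For $i\ne j$, joint activation implies $w^\top(x_i+x_j)\ge2B$. The function $e^{u^2/2}\int_u^\infty\phi$ is decreasing, so

$$p_{ij}\le p\exp\Big(-\frac{B^2\|x_i-x_j\|^2}{2\|x_i+x_j\|^2}\Big)\le p\,e^{-B^2\gamma^2/8}.$$

For antipodal inputs, $p_{ij}=0$ and the last bound still holds. Bounding $\lambda_n(H)$ by the largest row sum and using (1) and (3), we obtain

$$\kappa(B)\lesssim\frac{1+ne^{-B^2\gamma^2/8}}{\min\{\beta\gamma,1\}}\lesssim1+\frac n{\beta\gamma}.$$

When $\beta\gamma>1$, the last step uses $e^{-B^2\gamma^2/8}\lesssim1/(2+B\gamma)\le1/(\beta\gamma)$.

For the remaining claims, use the classical formula

$$p_{ij}=\frac1{2\pi}\int_{-1}^{G_{ij}}\frac{e^{-B^2/(1+r)}}{\sqrt{1-r^2}}\,dr,\tag{17}$$

which equals $p$ when $G_{ij}=1$. If the diameter is at most $1/\beta$, then

$$p-p_{ij}\le\frac{e^{-B^2/2}\arccos G_{ij}}{2\pi}\le\frac{e^{-B^2/2}}{4\beta}\le\frac{2p}3.$$

All entries of $H$ are then of order $p$. Hence $\lambda_n(H)\asymp np$ and $\kappa(B)\asymp n/(\beta\gamma)$.

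Finally, increasing $B$ multiplies the integrand of (17) by an increasing function of $r$. So every ratio $p_{ij}/p$ is nonincreasing in $B$. By the Perron–Frobenius theorem, so is $\lambda_n(H)/p$. On the other hand, $\lambda/p\asymp\min\{\beta\gamma,1\}$, and the right side is nondecreasing in $B$. Thus $\kappa(B')\lesssim\kappa(B)$. ∎

### B.2 Proof of Theorem 3.6

We follow the induction of [DZPS19]. Let $e_i(t)=y_i-f(x_i)$ and $z_{ri}(t)=w_r^\top x_i-b_r$ at step $t$, and let $I_{ri}(t)=\mathbb I(z_{ri}(t)\ge0)$. Then

$$z_{ri}(t+1)-z_{ri}(t)=\frac{\eta a_r}{\sqrt m}\sum_j(1+G_{ij})I_{rj}(t)e_j(t).\tag{18}$$

**Initialization.** Since $\mathbb E\|e(0)\|^2\le2n$, we have $\|e(0)\|\le2\sqrt{n/\zeta}$ with probability at least $1-\zeta/2$.

Put $R=8n/(\lambda\sqrt{\zeta m})$. By (3), $R\lesssim C^{-1/2}\sqrt\zeta\,\lambda_*/n$, so $R\le1/\beta$ for large $C$. Therefore

$$\Pr[|z_{ri}(0)|\le R]\le2R\,\phi(B)e^{BR}\le\varrho:=3Re^{-B^2/2}.$$

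Let $\nu_i$ be the fraction of neurons with $|z_{ri}(0)|\le R$. Let $\widehat H_{ij}=\frac1m(1+G_{ij})\sum_rI_{ri}(0)I_{rj}(0)$. Independence of the neurons gives

$$\mathbb E\nu_i^2\le\varrho^2+\varrho/m,\qquad\mathbb E\|\widehat H-H\|_F^2\le4n^2p/m.$$

By Markov's inequality, with probability at least $1-\zeta/2$,

$$\|\widehat H-H\|_F+4\sqrt n\,\|\nu\|\lesssim\frac n{\sqrt\zeta}\Big(\varrho+\frac{e^{-B^2/4}}{\sqrt m}\Big)\lesssim C^{-1/2}\lambda.$$

For large $C$, the left side is at most $\lambda/2$. Assume that both events hold.

**Induction.** Suppose $\|e(s)\|\le(1-\eta\lambda/2)^s\|e(0)\|$ for all $s\le t$. By (18), each preactivation moves by at most

$$2\eta\sqrt{n/m}\sum_{s\le t}\|e(s)\|\le R$$

through step $t+1$.

Let $\theta_{ri}\in[0,1]$ be the secant slope of the ReLU between $z_{ri}(t)$ and $z_{ri}(t+1)$, taking $\theta_{ri}=I_{ri}(t)$ if they coincide. Then $e(t+1)=(I-\eta\widetilde H)e(t)$, where

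$$\widetilde H_{ij}=\frac{1+G_{ij}}m\sum_r\theta_{ri}I_{rj}(t).$$

If $|z_{ri}(0)|>R$, then $\theta_{ri}=I_{ri}(t)=I_{ri}(0)$. Hence $|\widetilde H_{ij}-\widehat H_{ij}|\le2(\nu_i+\nu_j)$, which gives $\|\widetilde H-H\|\le\lambda/2$. Consequently,

$$\|I-\eta\widetilde H\|\le1-\eta\lambda/2=1-\frac1{2\kappa(B)}.$$

This closes the induction. Squaring gives the bound on the loss. ∎

## Appendix C. Generalization

**Proof of Theorem 3.7.** Fix $i$, and define

$$\chi=\min\{-v^\top\Delta v:\ v\perp\mathbf 1,\ v_i=1\},\qquad\psi=1/(H^{-1})_{ii}.$$

Then $\chi>0$, and $\psi$ is the largest number for which $H\succeq\psi\,e_ie_i^\top$.

Apply (16) with $Q=\min\{\chi,1/\tau_0\}\,e_ie_i^\top$. This gives $\psi\gtrsim A\min\{\chi,1/\beta\}$.

Conversely, $\psi\le H_{ii}\le4A/\beta$. Schur's theorem also gives $H\circ N\succeq\psi\,e_ie_i^\top$, so (15) implies $\psi\lesssim A\chi$. Therefore

$$e^{-B^2/2}(H(B)^{-1})_{ii}\asymp\frac1\chi+1+B.$$

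Since $\chi$ does not depend on $B$, comparison with the case $B=0$ proves the first claim. The second follows from

$$\mathbb E\,\Gamma_B(y)-\Gamma_B(\bar y)=\frac{e^{-B^2/2}}n\sum_i(H(B)^{-1})_{ii}\,\mathbb E\xi_i^2.\qquad∎$$
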